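\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\snap}{\operatorname{snap}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Instability Has a Polylogarithmic Price in\\ Online Submodular Minimization and Graph Partitioning}
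\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online algorithm maintains a subset of $n$ elements under nonnegative submodular losses and pays for every element it changes. Convex function chasing gives competitive ratio $O(n)$ for this problem, and a linear ratio is unavoidable for general convex losses. We prove that submodular losses admit ratio $O(\log^6 n)$. Against any comparator sequence with total loss $L_T$ that changes $P_T$ elements in all, our expected loss plus movement is at most $(1+\eps)L_T+O(\eps^{-1}\log^6 n)P_T$. For losses with bounded marginals this gives small-loss dynamic regret $\widetilde\Theta(\sqrt{L_TP_T}+P_T)$. Exact minimizers of changing submodular functions can be maintained in polynomial time with $O(\log^4 n)$ times the optimal number of changes. The proofs rest on a general theorem for rounding metric relaxations online. It also gives polylogarithmic competitive ratios, under arbitrary demands, for dynamic balanced graph partitioning with augmentation $2+\eps$ and for dynamic minimum linear arrangement.
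\end{abstract}

\section{Introduction}

A combinatorial decision that is revised over time is usually costly to change. A video segmentation should not flicker between frames, a network cut should not be redrawn after every failure, and a data center pays for each process it migrates. An online algorithm for such a problem has to keep its loss small while changing its decision little more than the instance requires.

For submodular losses on $n$ elements, the standard approach passes to the Lov\'asz extension and applies online convex optimization~\cite{Lov,HK}. Li et al.~\cite{Li} asked when such a relaxation behaves like a small experts problem, with logarithmic dependence on $n$, and when it inherits the dimension dependence of general convex losses. They proposed the instability of the optimal solutions as the governing quantity.

We study this question in a demanding form: losses have arbitrary scale, every changed element is paid for, and no error term may grow with the horizon. Both generic approaches then lose a factor of at least $n$. Treating the $2^n$ sets as unrelated states gives a metrical task system, whose ratio is $\Omega(n)$~\cite{BCR}. Treating the extension as an arbitrary convex function gives ratio $O(n)$~\cite{Sel}, which is optimal for convex requests in every norm~\cite{Chr}.

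In this paper we show that submodularity reduces the factor to $\operatorname{polylog} n$, with no knowledge of the comparator and no gap assumption. The reason is that a distribution over cheap sets certifies a large region of cheap fractional points, shaped by the probabilities with which pairs of elements are separated. An algorithm can stand still until this region drifts away from it. We construct a convex potential that pays for the movement that remains.

Our contributions are the following.
\begin{itemize}
\item We give an $O(\log^6 n)$-competitive algorithm for arbitrary submodular losses with switching costs (Theorem~\ref{thm:main}). It implies a small-loss dynamic regret bound that is tight up to $\operatorname{polylog} n$ (Corollary~\ref{cor:regret}).
\item For directed cut losses, and for tracking exact minimizers of arbitrary submodular functions, we obtain ratio $O(\log^4 n)$ in polynomial time (Section~\ref{sec:efficient}).
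\item We prove a general online rounding theorem for metric relaxations (Theorem~\ref{thm:master}). It yields polylogarithmic ratios for dynamic balanced partitioning~\cite{ABLPS} and dynamic linear arrangement~\cite{OPSSS} (Corollary~\ref{cor:graphs}). To our knowledge, such ratios were previously known only for restricted demands.
\end{itemize}

\section{Problem Setup and Preliminary Background}

\paragraph{Losses.}
A \emph{loss} is a function $f:2^{[n]}\to[0,\infty]$, not identically infinite, with $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$. Infinite values express hard constraints. For $y\in\R^n$ we write $\{y>\theta\}=\{i:y_i>\theta\}$.

\paragraph{Online protocol.}
An initial set $S_0$ is given, and the losses are fixed in advance by an oblivious adversary. In round $t$ the algorithm sees $f_t$ and chooses $S_t$. It pays
\[
\Cost_T=\sum_{t=1}^T\bigl(f_t(S_t)+|S_t\triangle S_{t-1}|\bigr).
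\]
It is \emph{$c$-competitive} if its expected cost is at most $c$ times the offline optimum, plus a constant independent of the sequence. In the \emph{learning protocol} the cost is the same, but $S_t$ is chosen before $f_t$ is seen.

\paragraph{Metric states.}
A distribution $\mu$ over sets has marginals $x_i=\Pr[i\in S]$ and separation metric $d_{ij}=\Pr[|S\cap\{i,j\}|=1]$. We write $\omega_\mu=(x,d)$, and $\omega_S$ when $\mu$ is a point mass. These pairs lie in the polytope
\[
\M=\bigl\{(x,d):\ x\in[0,1]^n,\ d\text{ is a pseudometric on }[n],\ |x_i-x_j|\le d_{ij}\le n^2\bigr\}.
\]
We measure changes of state in the norm
\[
\|(\dot x,\dot d)\|_\diamond=\min\Bigl\{\sum_i c_i:\ |\dot x_i|\le c_i,\ |\dot d_{ij}|\le c_i+c_j\Bigr\}.
\]
In particular, $\|\omega_S-\omega_{S'}\|_\diamond\le|S\triangle S'|$.

Throughout, $n\ge2$ and $C$ denotes an absolute constant whose value may change. Dummy elements can be added to all our problems, so in the auxiliary results and proofs we assume that $n$ exceeds a sufficiently large constant.

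\section{Instability Has a Polylogarithmic Price}

This section states the results for submodular losses. We first give the general guarantee and then a polynomial-time version.

\subsection{Element Changes Measure Instability}

\begin{definition}[Comparator loss and instability]
For sets $S_0^\star=S_0,S_1^\star,\dots,S_T^\star$, let
\[
L_T=\sum_{t=1}^T f_t(S_t^\star),\qquad P_T=\sum_{t=1}^T|S_t^\star\triangle S_{t-1}^\star|.
\]
\end{definition}

\paragraph{Relation to Cell Switches.}
Li et al.~\cite{Li} count changes of the Lov\'asz cell that contains the optimum. That count misses jumps between vertices of one cell. If a fair coin decides whether $f_t(S)$ is $\one\{1\in S\}$ or $\one\{1\notin S\}$, then the minimizers $\emptyset$ and $\{1\}$ share a cell, yet every learner has expected regret $T/2$ against them. We therefore count element changes. Our proofs do not use the results of~\cite{Li}.

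\subsection{Lazy Dual Mirror Descent}

\begin{theorem}[Polylogarithmic price of instability]\label{thm:main}
For every $\eps\in(0,1]$ there is a randomized online algorithm such that, for all losses and all comparator sequences,
\begin{equation}\label{eq:main}
\E[\Cost_T]\le(1+\eps)L_T+\frac{C\log^6 n}{\eps}\,P_T .
\end{equation}
In particular, the competitive ratio is $O(\log^6 n)$, with no additive constant.
\end{theorem}

\begin{corollary}[Small-loss dynamic regret]\label{cor:regret}
Suppose the losses are finite and $|f_t(S\cup\{i\})-f_t(S)|\le1$ for all $t,S,i$. Given $L\ge0$ and $P\ge1$, there is an algorithm for the learning protocol with
\[
\E[\Cost_T]-L_T=O\bigl(\sqrt{LP}\,\log^3 n+P\log^6 n\bigr)
\]
against every comparator with $L_T\le L$ and $P_T\le P$.
\end{corollary}

A single loss in Corollary~\ref{cor:regret} can have range $n$, and the regret includes the learner's switching cost. Even so, the dimension enters only through logarithms. Submodularity is used through the following lemma.

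\begin{lemma}[Lipschitz perturbations are cheap]\label{lem:cheap}
There is $\Lambda=O(\log^2 n)$, $\Lambda\ge1$, with the following property. Let $f$ be a loss, $\omega_\mu=(x,d)$, $m>\E_\mu f$ and $\delta\in(0,\frac12)$. Let $e\in[-\frac12,\frac12]^n$ satisfy $|e_i-e_j|\le d_{ij}/\Lambda$. Then some $y'\in\R^n$ satisfies
\[
\|y'-(x+\delta e)\|_\infty\le\frac{\delta}{4n},\qquad
\int_\delta^{1-\delta}f(\{y'>\theta\})\,d\theta\le(1+2\delta)m .
\]
\end{lemma}

Algorithm~\ref{alg} stays within this region. It runs mirror descent on the state together with an auxiliary variable $u$ that lies in a cube and incurs no loss. The output is the \emph{dual} coordinate $y=\nabla_uG$. This coordinate changes only when $u$ touches the boundary of the cube, and its $\ell_1$ movement appears directly in the mirror descent inequality.

The simple regularizer $\ip ux+\kappa\|u\|_2^2+\|x\|_2^2/\kappa$ would keep $y$ within $2\kappa$ of $x$ at price $O(1/\kappa)$. An unstructured error can be rounded away when $\kappa\approx1/n$, which recovers a linear ratio. Our regularizer averages $u$ over neighborhoods of $d$ at $O(\log n)$ scales, so that the error is Lipschitz in $d$ and $\kappa=1/\operatorname{polylog}n$ suffices. The main work is to keep $G$ jointly convex although these neighborhoods depend on the state.

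\begin{algorithm}[ht]
\caption{Lazy Dual Mirror Descent}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Initial state $\omega_0$; regularizer $G(u,\omega,\alpha)$ on the domain $\Z$ of Appendix~\ref{app:reg}
\STATE $u_0\gets0$; \ $\alpha_0\gets\argmin_\alpha G(0,\omega_0,\alpha)$; \ $(y_0,\xi_0)\gets(\nabla_uG,\nabla_\omega G)(u_0,\omega_0,\alpha_0)$
\FOR{$t=1,2,\dots$}
\STATE Receive a convex cost $F_t$ on $\M$
\STATE $(u_t,\omega_t,\alpha_t)\gets\argmin_{\Z}\ F_t(\omega)+G(u,\omega,\alpha)-\ip{y_{t-1}}u-\ip{\xi_{t-1}}\omega$
\STATE $(y_t,\xi_t)\gets(\nabla_uG,\nabla_\omega G)(u_t,\omega_t,\alpha_t)$; \ \textbf{output} $y_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The choice of $F_t$, the rounding of $y_t$ and the proofs are in Appendix~\ref{app:sub}.

\subsection{Polynomial-Time Implementation}\label{sec:efficient}

A \emph{cut loss} is a loss of the form
\[
f(S)=\sum_{i\in S,\,j\notin S}c_{ij}+\sum_{i\in S}p_i+\sum_{i\notin S}q_i,
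\qquad c_{ij},p_i,q_i\in[0,\infty].
\]

\begin{theorem}[Cut losses]\label{thm:cut}
For cut losses with rational or infinite coefficients, there is a randomized algorithm with $\E[\Cost_T]\le(1+\eps)L_T+C\eps^{-1}\log^4 n\cdot P_T+1$. Round $t$ takes expected time polynomial in $n$, $\log(t/\eps)$ and the encoding length of $f_t$.
\end{theorem}

\begin{corollary}[Tracking exact minimizers]\label{cor:exact}
Given value oracles for rational submodular functions $g_1,g_2,\dots$ of polynomial bit complexity, one can output $S_t\in\argmin g_t$ online, in expected polynomial time per round, with
\[
\E\sum_t|S_t\triangle S_{t-1}|\le O(\log^4 n)\min_{S_t^\star\in\argmin g_t}P_T+1 .
\]
\end{corollary}

For example, an exact minimum $s$--$t$ cut can be maintained in an arbitrarily changing directed graph with nearly the fewest possible vertex moves.

\section{Lower Bounds and the Metric Principle}

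\subsection{Logarithms, Randomness and Structure Are Needed}

\begin{proposition}\label{prop:lower}
\textup{(a)} For submodular losses, the competitive ratio is $\Omega(\log n)$ for randomized algorithms and $\Omega(n)$ for deterministic ones.
\textup{(b)} For arbitrary nonnegative set functions, the randomized ratio is $\Omega(n)$.
\textup{(c)} In the setting of Corollary~\ref{cor:regret}, every algorithm has regret $\Omega(\sqrt{LP}+P)$ on some sequence.
\end{proposition}

These are direct consequences of known lower bounds (Appendix~\ref{app:lower}).

\subsection{General Metric Principle}

The analysis of Algorithm~\ref{alg} applies to any convex costs on metrics. Row $i$ of its output should be read as an approximate distribution over centers close to $i$.

\begin{theorem}[Lazy metric tracking]\label{thm:master}
Let $K=\lceil3\log_2n\rceil$ and $0<\kappa\le1/K$. Let $F_t:\M\to[0,\infty]$ be proper, convex and lower semicontinuous. Algorithm~\ref{alg} produces $\omega_t\in\M$ and $y_t\in\R^{n\times n}$ such that, for every sequence $\omega_t^\star\in\M$ with $\omega_0^\star=\omega_0$,
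\begin{equation}\label{eq:master}
\sum_{t=1}^T\bigl(F_t(\omega_t)+\|y_t-y_{t-1}\|_1\bigr)\le\sum_{t=1}^TF_t(\omega_t^\star)+\frac{C\log^3n}{\kappa}\sum_{t=1}^T\|\omega_t^\star-\omega_{t-1}^\star\|_\diamond ,
\end{equation}
where $\|\cdot\|_1$ is entrywise. Moreover, for each $t\ge0$, writing $\omega_t=(x,d)$, we have
\[
y_t(i,a)=x_iQ(i,a)+\kappa\,e(i,a)+r(i,a)
\]
for a row-stochastic matrix $Q$ and matrices $e,r$ that satisfy
\begin{gather*}
Q(i,a)\le n^2\exp(-d_{ia}),\qquad |e(i,a)|\le Q(i,a),\qquad \|r(i,\cdot)\|_1\le\kappa n^{-3},\\
\|Q(i,\cdot)-Q(j,\cdot)\|_1\le4d_{ij},\qquad \|e(i,\cdot)-e(j,\cdot)\|_1\le8Kd_{ij}.
\end{gather*}
\end{theorem}

The proof is in Appendix~\ref{app:master}.

\subsection{From Cuts to Partitions and Orderings}

Suppose now that round $t$ presents nonnegative weights $c^t_{ij}$ on pairs of nodes. In \emph{dynamic balanced partitioning}~\cite{ABLPS}, the $n$ nodes are placed on a fixed collection of servers of capacity $k$. An algorithm pays $c^t_{ij}$ for each pair on different servers and $1$ for each migration. It has \emph{augmentation} $\gamma$ if it may put $\gamma k$ nodes on a server. In \emph{dynamic minimum linear arrangement}~\cite{OPSSS}, an algorithm maintains a permutation $\pi$, pays $\sum_{i<j}c^t_{ij}|\pi(i)-\pi(j)|$, and pays $1$ for each adjacent transposition.

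\begin{corollary}[Partitions and orderings]\label{cor:graphs}
There are randomized polynomial-time algorithms with competitive ratio
\begin{enumerate}
\item[\textup{(a)}] $O(\log^5n)$ for dynamic balanced partitioning with augmentation $2+\eps$, for every fixed $\eps>0$;
\item[\textup{(b)}] $O(\log^6n)$ for dynamic minimum linear arrangement.
\end{enumerate}
\end{corollary}

For requests that are single pairs of weight at most $1$, having to serve before moving changes the ratios by at most a constant factor. The proof is in Appendix~\ref{app:graphs}.

\section{Conclusion}

For submodular losses, an online algorithm can nearly match the loss of any comparator while paying only $\operatorname{polylog}n$ for each element that the comparator changes. In this sense the Lov\'asz relaxation is experts-like on every sequence. Two facts account for this: Lipschitz perturbations in the separation metric are cheap, and a changing metric can be followed lazily up to such perturbations. The second fact is independent of submodularity and extends to partitions and orderings.

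\section*{Limitations}

A gap remains between the $\Omega(\log n)$ lower bound and our exponents. For general losses, the algorithm of Theorem~\ref{thm:main} optimizes over distributions on $2^{[n]}$, and we do not know how to implement it with polynomially many value queries. The randomized guarantees assume an oblivious adversary. In a submodular--concave game they apply to the losses induced by a fixed sequence of opponent actions. They do not cover the maximum over those actions, which need not be submodular. Augmentation below $2$ in Corollary~\ref{cor:graphs} is left open.

\appendix

\section{Background and Structural Foundations}

\subsection{Landscape}

\begin{center}\small
\begin{tabular}{lll}
\toprule
Problem & Earlier ratio & This paper\\
\midrule
Submodular losses & $O(n)$ via~\cite{Sel} & $O(\log^6n)$\\
Cut losses, exact minimizers & $O(n)$ via~\cite{Sel} & $O(\log^4n)$\\
Balanced partitioning, augmentation $2+\eps$ & $O(k\log k)$~\cite{ABLPS} & $O(\log^5n)$\\
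Linear arrangement & $O(n)$, by never moving & $O(\log^6n)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The Lov\'asz Extension}

Let $h:2^W\to[0,\infty]$ be submodular with $h(\emptyset)=h(W)=0$. Its Lov\'asz extension is $\hat h(y)=\int_\R h(\{y>\theta\})\,d\theta$. It is invariant under adding constants, satisfies $\hat h(\one_A)=h(A)$, and is convex and positively homogeneous~\cite{Lov}.

For $N>0$, let $h_N(A)=\min_{A'}\{h(A')+N|A\triangle A'|\}$. This is a partial minimum of a submodular function of $(A,A')$, so it is submodular. It vanishes at $\emptyset$ and $W$, and $\hat h_N$ is $N$-Lipschitz in $\ell_1$. Since $h_N\uparrow h$, the properties above extend from finite to infinite-valued $h$.

The next lemma is the Sudakov--Fernique argument, applied to a submodular function as in~\cite{Mul}.

\begin{lemma}[Gaussian comparison]\label{lem:gauss}
Let $h$ be finite. If centered Gaussian vectors $X,Y$ satisfy $\E(X_i-X_j)^2\le\E(Y_i-Y_j)^2$ for all $i,j$, then $\E\hat h(x+X)\le\E\hat h(x+Y)$ for all $x$.
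\end{lemma}

\begin{proof}
Comparing level sets gives $\hat h(y\vee y')+\hat h(y\wedge y')\le\hat h(y)+\hat h(y')$. Hence a Gaussian mollification $\phi$ of $\hat h$ has $\partial_{ij}\phi\le0$ for $i\ne j$. Its Hessian has zero row sums by shift invariance. For independent $X,Y$, integration by parts gives
\[
\frac{d}{ds}\E\phi\bigl(x+\sqrt{1-s}\,X+\sqrt s\,Y\bigr)=\frac12\sum_{i<j}\E[-\partial_{ij}\phi]\,\bigl(\E(Y_i-Y_j)^2-\E(X_i-X_j)^2\bigr)\ge0 .
\]
Now let the width of the mollifier tend to zero.
\end{proof}

\subsection{Removing Small Errors}

Losses may be unbounded, so even a tiny error in $y$ must be removed before rounding. We use the proximal map of the clustered lasso penalty~\cite{She},
\[
\snap_\eta(y)=\argmin_{z\in\R^n}\ \tfrac12\|z-y\|_2^2+\eta\sum_{i<j}|z_i-z_j|.
\]

\begin{lemma}[Snapping]\label{lem:snap}
The map $\snap_\eta$ is nonexpansive in $\ell_1$. If $z=\snap_\eta(y)$ and $\|y-y'\|_\infty\le\eta$, then $\|z-y'\|_\infty\le n\eta$, and $z_i>z_j$ implies $z_i-z_j\le y'_i-y'_j$.
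\end{lemma}

\begin{proof}
Optimality gives $y_i=z_i+\eta\sum_{j\ne i}s_{ij}$, where $s_{ij}=-s_{ji}\in[-1,1]$ and $s_{ij}=1$ if $z_i>z_j$. This proves the sup-norm bound. If $z_i>z_j$, then $s_{ik}\ge s_{jk}$ for all $k\ne i,j$. Thus $y_i-y_j\ge z_i-z_j+2\eta$, which proves the last claim.

Let $\tilde y,\tilde z,\tilde s$ be a second such triple, and let $A=\{i:z_i>\tilde z_i\}$. For $i\in A$ and $j\notin A$ we have $z_i-z_j>\tilde z_i-\tilde z_j$, so $s_{ij}\ge\tilde s_{ij}$. Summing over $i\in A$, the terms with $j\in A$ cancel, and $\sum_{i\in A}(z_i-\tilde z_i)\le\sum_i(y_i-\tilde y_i)_+$. Adding the symmetric inequality proves nonexpansiveness.
\end{proof}

\section{The Regularizer}\label{app:reg}

Let $\rho_k=2^{-k}$ and $R=20\ln n$, so that $n^{-3}/2\le\rho_K\le n^{-3}$. The domain is
\[
(u,\omega,\alpha)\in\Z=[-1,1]^{n\times n}\times\M\times[-2\ln n,0]^{\{0,\dots,K\}\times[n]} .
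\]
For $0\le k\le K$ define the kernels
\[
Q_k(i,a)=\frac{\exp(\alpha_{k,a}-d_{ia}/\rho_k)}{Z_k(i)},\qquad Z_k(i)=\sum_{a}\exp(\alpha_{k,a}-d_{ia}/\rho_k).
\]
Expectations in Appendices~\ref{app:reg} and~\ref{app:master} refer to the following experiment, and $\|\cdot\|$ is its $L^2$ norm. Draw $I$ uniformly from $[n]$. Given $I$, draw independent \emph{labels} $a_k\sim Q_k(I,\cdot)$ for $0\le k\le K$, and set $a_{K+1}=I$. Let
\[
U=u(I,a_0),\qquad w_k=\E[U\mid a_0,a_{k-1},a_k]\quad(1\le k\le K+1).
\]
For $1\le l\le K$ and $0\le m<l$, let
\[
\tau_{l,-1}=x_I-x_{a_l},\qquad\tau_{l,m}=d(I,a_m)-d(a_l,a_m).
\]
On $\Z$, each of these is at most $d(I,a_l)$ in absolute value. Put $\beta_{-1}=\beta_0=1$ and $\beta_m=1/K$ for $m\ge1$. Define
\begin{align*}
\Phi&=\frac12\sum_{k=1}^{K+1}\rho_k\E w_k^2, &
\Xi&=\sum_{l=1}^K\sum_{m=-1}^{l-1}\beta_m\rho_l\,\E\Bigl[1-\cos\frac{\tau_{l,m}}{R\rho_l}\Bigr],\\
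H&=\sum_{k=0}^K\rho_k\E\bigl[\ln Z_k(I)-2\alpha_{k,I}\bigr], &
\Upsilon&=\frac12\E x_I^2+\frac{\|d\|_2^2+\|\alpha\|_2^2}{2n^5}.
\end{align*}
For a large absolute constant $B$, fixed in Lemma~\ref{lem:convex}, the regularizer is
\begin{equation}\label{eq:G}
G=n\Bigl(\E[Ux_I]+\kappa\Phi+\frac{BR^2}{\kappa}\,(\Xi+25H+\Upsilon)\Bigr).
\end{equation}
The first two terms determine the output, and the others make $G$ convex. The variable $\alpha$ prevents any element from being used as a label too often. All terms are smooth on the whole ambient space.

\paragraph{Kernel bounds.}
The triangle inequality and the bound $Z_k(i)\ge n^{-2}$ give, on $\Z$,
\begin{equation}\label{eq:kernel}
\Bigl|\ln\frac{Q_k(j,a)}{Q_k(i,a)}\Bigr|\le\frac{2d_{ij}}{\rho_k},\qquad
Q_k(i,a)\le n^2e^{-d_{ia}/\rho_k},\qquad
\Pr[d(I,a_k)>R\rho_k]\le n^{-17}.
\end{equation}

\paragraph{Weight counts.}
For $0\le k\le K$, the weights $\rho_{k'}$ of the terms of $\Phi$ that involve $a_k$ sum to at most $2\rho_k$. The weights $\beta_m\rho_l$ of the terms of $\Xi$ that involve $a_k$ sum to at most $4\rho_k$.

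\paragraph{Derivatives.}
Dots and primes denote derivatives at $s=0$ along a line $(u,\omega,\alpha)+s(\dot u,\dot\omega,\dot\alpha)$. Let
\[
\lambda_k=\dot\alpha_{k,a_k}-\dot d(I,a_k)/\rho_k,\qquad \sigma_k=\lambda_k-\E[\lambda_k\mid I]\qquad(0\le k\le K),
\]
and $\sigma_{K+1}=0$. The scores $\sigma_k$ are orthogonal. Suppose $g$ depends on $s$, on $I$ and on some of the labels, and let $\sigma$ be the sum of the scores of those labels. Given $I$, the labels form an exponential family in $s$. Therefore
\begin{equation}\label{eq:diff}
(\E g)'=\E[\dot g+\sigma g],\qquad
(\E g)''=\E\bigl[\ddot g+2\sigma\dot g+(\sigma^2-\E[\sigma^2\mid I])\,g\bigr].
\end{equation}
The last summand contributes at most $2\|g\|_\infty\|\sigma\|^2$ in absolute value.

Let $\mathcal S_0=\{0\}$ and $\mathcal S_k=\{0,k-1,k\}$ for $k\ge1$, and put $\hat\sigma_k=\sum_{m\in\mathcal S_k}\sigma_m$. For $k\ge1$ let $v_k=\E[\dot U\mid a_0,a_{k-1},a_k]$. We have $\frac12\E w_k^2=\max_w\E[Uw-\frac12w^2]$, where $w$ ranges over functions of $(a_0,a_{k-1},a_k)$. Choose $w=w_k+sv_k$, with $w_k$ and $v_k$ frozen at $s=0$. This gives a smooth minorant that is tight at $s=0$, so by~\eqref{eq:diff},
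\begin{align}
(\tfrac12\E w_k^2)'&=\E[\dot Uw_k]+\E[\hat\sigma_k(Uw_k-\tfrac12w_k^2)],\label{eq:first}\\
(\tfrac12\E w_k^2)''&\ge\|v_k\|^2+2\E[\dot Uw_k\hat\sigma_k]+2\E[\hat\sigma_k(U-w_k)v_k]-3\|\hat\sigma_k\|^2.\label{eq:second}
\end{align}

\section{Proofs: The Metric Principle}\label{app:master}

\paragraph{Proof strategy.}
We show that $G$ is convex (\textbf{joint convexity}), that optimizing $\alpha$ spreads the labels out (\textbf{balanced labels}), and that this bounds $\nabla_\omega G$ (\textbf{bounded gradient}). A Bregman potential argument then proves the theorem.

\subsection{Joint Convexity}

\begin{lemma}\label{lem:convex}
If $B$ is a large enough absolute constant, then $G$ is strongly convex on $\Z$.
\end{lemma}

\begin{proof}
Fix a point of $\Z$ and a direction. Let $b=\|(\dot x,\dot d,\dot\alpha)\|_\infty$, so that $\Upsilon''\ge\max\{\|\dot x_I\|^2,n^{-5}b^2\}$. Put
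\[
\J=\sum_{k=0}^K\rho_k\|\sigma_k\|^2,\quad
\V=\sum_{k=1}^{K+1}\rho_k\|v_k\|^2,\quad
T_m=\sum_{\substack{1\le l\le K\\ l>m}}\frac{\|\dot\tau_{l,m}\|^2}{\rho_l},\quad
\T=\sum_{m\ge-1}\beta_mT_m .
\]
Then $H''=\J$, and the weight counts give $\sum_{k\ge1}\rho_k\|\hat\sigma_k\|^2\le2\J$.

\medskip\noindent\textbf{Step 1: Curvature in the state.}
Let $\varphi=\tau_{l,m}/(R\rho_l)$. By~\eqref{eq:kernel}, $\cos\varphi\ge\frac12$ except with probability $n^{-17}$. Apply~\eqref{eq:diff} to $-\cos\varphi$ and use $2|\sigma\dot\varphi|\le\dot\varphi^2/4+4\sigma^2$. This gives
\[
(\E[1-\cos\varphi])''\ge\tfrac14\|\dot\varphi\|^2-6\|\sigma\|^2-2n^{-17}\|\dot\varphi\|_\infty^2 .
\]
Summing with the weight counts, $\Xi''\ge\T/(4R^2)-24\J-Cn^{-14}b^2$. Hence
\begin{equation}\label{eq:step1}
(\Xi+25H+\Upsilon)''\ge\frac{\T}{4R^2}+\J+\frac{\Upsilon''}2 .
\end{equation}

\medskip\noindent\textbf{Step 2: The cross term.}
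Define the following functions of $(I,a_0)$:
\[
\zeta_0=x_I\sigma_0,\qquad
\zeta_k=\E[w_k\hat\sigma_k\mid I,a_0]\quad(1\le k\le K),\qquad
\zeta=\dot x_I+\zeta_0+\kappa\sum_{k=1}^K\rho_k\zeta_k .
\]
By~\eqref{eq:diff}, $(\E Ux_I)''\ge2\E[\dot U(\dot x_I+\zeta_0)]-\|\dot x_I\|^2-3\|\sigma_0\|^2$. By~\eqref{eq:second} and $|U-w_k|\le2$,
\[
(\tfrac12\E w_k^2)''\ge\tfrac12\|v_k\|^2+2\E[\dot U\zeta_k]-11\|\hat\sigma_k\|^2\qquad(1\le k\le K).
\]
For $k=K+1$ we have $w_k=U$ and $v_k=\dot U$, so the same bound holds without the middle term. Therefore
\begin{equation}\label{eq:step2}
(\E Ux_I+\kappa\Phi)''\ge\frac\kappa2\V+2\E[\dot U\zeta]-25\J-\Upsilon'' .
\end{equation}

\medskip\noindent\textbf{Step 3: Telescoping over scales.}
For a function $g=g(I,a_0)$, let $\bar g_0=0$ and $\bar g_l=\E[g\mid a_0,a_l]$ for $l\ge1$. Then $\bar g_{K+1}=g$. Define a norm by
\[
\N(g)^2=\sum_{l=0}^K\frac{\|g-\bar g_l\|^2}{\rho_l}.
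\]
The increment $\bar g_k-\bar g_{k-1}$ is a function of $(a_0,a_{k-1},a_k)$. By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:step3}
|\E[\dot Ug]|=\Bigl|\sum_{k=1}^{K+1}\E[v_k(\bar g_k-\bar g_{k-1})]\Bigr|\le\sqrt{6\V}\;\N(g).
\end{equation}
Conditional expectation is the best $L^2$ approximation. So $\|g-\bar g_l\|$ is at most $\|g\|$, and for $l\ge1$ it is also at most $\|g(I,a_0)-g(a_l,a_0)\|$. In particular, $\N(\dot x_I)^2\le\Upsilon''+\T$.

\medskip\noindent\textbf{Step 4: Bounding the norms.}
Fix $0\le k\le K$ and elements $i,j$ with $t:=d_{ij}/\rho_k\le1$. Let $\E_i$ and $\|\cdot\|_i$ refer to the law of $(a_m)_{m\in\mathcal S_k}$ given $I=i$. Let $\hat\sigma^i$ be $\hat\sigma_k$ as a function of these labels when $I=i$, and put
\[
\Delta=\sum_{m\in\mathcal S_k}\frac{\dot d(i,a_m)-\dot d(j,a_m)}{\rho_m}.
\]
Then $\hat\sigma^j=\hat\sigma^i+\Delta-\E_j[\hat\sigma^i+\Delta]$. By~\eqref{eq:kernel}, the likelihood ratio between $I=j$ and $I=i$ is within $Ct$ of $1$ for any subset of these labels. Since $\E_i\hat\sigma^i=0$, it follows that
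\[
\|\hat\sigma^j-\hat\sigma^i\|_i\le C\bigl(t\|\hat\sigma^i\|_i+\|\Delta\|_i\bigr).
\]
For $k\ge1$, we have $\zeta_k(i,a_0)-\zeta_k(j,a_0)=\E_i[w_k(\hat\sigma^i-\ell\hat\sigma^j)\mid a_0]$, where $\ell$ is the likelihood ratio of the labels other than $a_0$. For $k=0$ the difference is $x_i\hat\sigma^i-x_j\hat\sigma^j$, and $|x_i-x_j|\le t$. In both cases,
\begin{equation}\label{eq:local}
\|\zeta_k(i,a_0)-\zeta_k(j,a_0)\|_i\le C\bigl(t\|\hat\sigma^i\|_i+\|\Delta\|_i\bigr).
\end{equation}

Consider a scale $l\le K$ with $R\rho_l\le\rho_k$. Then $l>k$, so $a_l$ is independent of $(a_m)_{m\in\mathcal S_k}$ given $I$. Apply~\eqref{eq:local} with $(i,j)=(I,a_l)$ when $d(I,a_l)\le R\rho_l$. On the complementary event use $\|\zeta_k\|_\infty\le Cb/\rho_k$. We obtain
\[
\rho_k^2\,\|\zeta_k(I,a_0)-\zeta_k(a_l,a_0)\|^2\le C\Bigl(R^2\rho_l^2\|\hat\sigma_k\|^2+\sum_{m\in\mathcal S_k}\|\dot\tau_{l,m}\|^2+n^{-17}b^2\Bigr).
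\]
For the scales with $R\rho_l>\rho_k$, use $\|\zeta_k\|\le\|\hat\sigma_k\|$. Dividing by $\rho_l$ and summing the geometric series,
\[
\N(\rho_k\zeta_k)^2\le C\Bigl(R\rho_k\|\hat\sigma_k\|^2+\sum_{m\in\mathcal S_k}T_m+n^{-14}b^2\Bigr).
\]
For $k=0$ the right side is at most $C(R\J+\T+\Upsilon'')$. Its sum over $1\le k\le K$ is at most $CK(R\J+\T+\Upsilon'')$. Since $\kappa K\le1$,
\begin{equation}\label{eq:step4}
\N(\zeta)^2\le3\N(\dot x_I)^2+3\N(\zeta_0)^2+3\kappa^2K\sum_{k=1}^K\N(\rho_k\zeta_k)^2\le C(R\J+\T+\Upsilon'').
\end{equation}

\medskip\noindent\textbf{Step 5: Combining the bounds.}
By~\eqref{eq:step3}, $2|\E\dot U\zeta|\le\kappa\V/4+24\N(\zeta)^2/\kappa$. With~\eqref{eq:step1}, \eqref{eq:step2} and~\eqref{eq:step4}, this gives
\[
\frac{G''}n\ge\frac\kappa4\V-\frac C\kappa(R\J+\T+\Upsilon'')+\frac B\kappa\Bigl(\frac\T4+R^2\J+\frac{R^2\Upsilon''}2\Bigr).
\]
Here $C$ does not depend on $B$. For large $B$ we get $G''/n\ge\frac\kappa4\rho_{K+1}\|\dot U\|^2+\Upsilon''$. The entries of $Q_0$ are bounded below on $\Z$, which completes the proof.
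\end{proof}

\subsection{Balanced Labels and Bounded Gradient}

\begin{lemma}\label{lem:balance}
If $\alpha$ minimizes $G(u,\omega,\cdot)$, then $\Pr[a_k=a]\le4/n$ for all $k$ and $a$.
\end{lemma}

\begin{proof}
Fix $k\le K$ and let $\pi_a=\Pr[a_k=a]$. In the coordinate direction $\alpha_{k,a}$, the only nonzero score is $\sigma_k=\one\{a_k=a\}-Q_k(I,a)$, and $\E|\sigma_k|\le2\pi_a$. We have $H'=\rho_k(\pi_a-2/n)$ and $|\Upsilon'|\le\rho_k/n$. By~\eqref{eq:diff}, \eqref{eq:first} and the weight counts, both $|\Xi'|$ and $|(\E Ux_I+\kappa\Phi)'|$ are at most $8\rho_k\pi_a$. Since $BR^2/\kappa\ge8$, a positive multiple of $\partial G/\partial\alpha_{k,a}$ lies within $9\pi_a+1/n$ of $25(\pi_a-2/n)$. At the minimizer, therefore,
\begin{equation}\label{eq:kkt}
\pi_a\le1/n\ \Longrightarrow\ \alpha_{k,a}=0,\qquad
\pi_a\ge4/n\ \Longrightarrow\ \alpha_{k,a}=-2\ln n .
\end{equation}

We compare with the Sinkhorn scaling of $M_{ia}=e^{-d_{ia}/\rho_k}$. A minimizer $q>0$ of $\frac12q^\top Mq-\sum_i\ln q_i$ exists and satisfies $q_i(Mq)_i=1$. As $M_{ii}=1$ and $M_{ia}\le1$, we get $1/n\le q_i\le1$. Choose $a$ to minimize $c=e^{\alpha_{k,a}}/q_a$. Then $Z_k(i)\ge c(Mq)_i=c/q_i$, and so $n\pi_a\le\sum_iq_iM_{ia}q_a=1$. By~\eqref{eq:kkt}, $\alpha_{k,a}=0$ and $c\ge1$. Hence $\alpha_{k,a'}\ge\ln q_{a'}\ge-\ln n$ for every $a'$, so the second case of~\eqref{eq:kkt} never occurs.
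\end{proof}

\begin{lemma}\label{lem:grad}
If $\alpha$ minimizes $G(u,\omega,\cdot)$, then $|\ip{\nabla_\omega G}{\dot\omega}|\le C\kappa^{-1}\log^3n\,\|\dot\omega\|_\diamond$.
\end{lemma}

\begin{proof}
Take $\dot u=\dot\alpha=0$ and $\|\dot\omega\|_\diamond=1$, with $(c_i)$ attaining the norm. Then $\E c_I=1/n$, and $\E c_{a_k}\le4/n$ by Lemma~\ref{lem:balance}. It follows that
\[
\E|\lambda_k|\le\frac5{n\rho_k},\qquad\E|\sigma_k|\le\frac{10}{n\rho_k},\qquad\E|\dot\tau_{l,m}|\le\frac{13}n .
\]
A term of $\Phi$, $\Xi$ or $H$ that carries the factor $\rho_l$ involves only labels $a_m$ with $\rho_m\ge\rho_l$. By~\eqref{eq:diff} and~\eqref{eq:first}, each scale thus contributes $O(1/n)$ to $\Phi'$, $\Xi'$ and $H'$. Also $(\E Ux_I)'$ and $\Upsilon'$ are $O(1/n)$. Now~\eqref{eq:G} gives $|G'|\le CKR^2/\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:master}}

\begin{proof}
\textbf{Potential.}
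Define
\begin{align*}
A_t(u,\omega)&=G(u_t,\omega_t,\alpha_t)+\ip{y_t}{u-u_t}+\ip{\xi_t}{\omega-\omega_t},\\
D_t(\omega)&=\min_\alpha G(0,\omega,\alpha)-A_t(0,\omega).
\end{align*}
Since $\alpha_t$ minimizes $G(u_t,\omega_t,\cdot)$, Lemma~\ref{lem:convex} gives $A_t\le G$ on $\Z$. Thus $D_t\ge0$, and clearly $D_0(\omega_0)=0$. By Lemma~\ref{lem:grad}, and Danskin's theorem for the minimum over $\alpha$, the function $D_t$ is $C\kappa^{-1}\log^3n$-Lipschitz in $\|\cdot\|_\diamond$.

\medskip\noindent\textbf{One round.}
Optimality of $u_t$ over the cube gives $\ip{y_t-y_{t-1}}{u_t}=-\|y_t-y_{t-1}\|_1$. Optimality of $\omega_t$ gives $\ip{\xi_t-\xi_{t-1}}{\omega-\omega_t}\ge F_t(\omega_t)-F_t(\omega)$ for all $\omega\in\M$. Also $(A_t-A_{t-1})(u_t,\omega_t)\ge0$. Expanding the affine function $A_t-A_{t-1}$ around $(u_t,\omega_t)$, we obtain
\begin{equation}\label{eq:round}
D_{t-1}(\omega)-D_t(\omega)\ge\|y_t-y_{t-1}\|_1+F_t(\omega_t)-F_t(\omega).
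\end{equation}
Take $\omega=\omega_t^\star$ and sum over $t$. The left side sums to at most $\sum_t\bigl(D_{t-1}(\omega_t^\star)-D_{t-1}(\omega_{t-1}^\star)\bigr)$, which proves~\eqref{eq:master}.

\medskip\noindent\textbf{Form of the output.}
By~\eqref{eq:first}, $\nabla_uG$ has the stated form with $Q=Q_0$ and
\[
e(i,a)=\sum_{k=1}^K\rho_k\E\bigl[w_k\one\{a_0=a\}\mid I=i\bigr],\qquad
r(i,a)=\kappa\rho_{K+1}Q_0(i,a)u(i,a).
\]
The size bounds are immediate, and in fact $\|r(i,\cdot)\|_1\le\kappa n^{-3}/2$. Two distributions whose likelihood ratio is everywhere at least $\exp(-s)$ are within $2s$ in $\ell_1$. By~\eqref{eq:kernel}, this gives the Lipschitz bound for $Q_0$. It also shows that the laws of $(a_0,a_{k-1},a_k)$ given $I=i$ and given $I=j$ are within $8d_{ij}/\rho_k$. As $|w_k|\le1$, the Lipschitz bound for $e$ follows.
\end{proof}

\subsection{Computation}\label{app:comp}

Suppose each $F_t$ is linear on an explicitly given rational polytope and infinite outside it. Every expectation in~\eqref{eq:G} involves at most four indices, so $G$ and its gradient can be evaluated to any precision in polynomial time. The strong convexity and smoothness constants lie between $\kappa2^{-\mathrm{poly}(n)}$ and $\kappa^{-1}2^{\mathrm{poly}(n)}$. The ellipsoid method~\cite{GLS} therefore approximates $(y_t,\xi_t)$ in polynomial time to $\ell_1$ error $\kappa n^{-4}(t+1)^{-2}$.

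We output these approximations and use them in the next round. All coordinates of $\Z$ are at most $n^2$ in absolute value, so the errors in~\eqref{eq:round} sum to $O(n^{-2})$. The error in $y_t$ fits within the stated bound on $r$. Thus Theorem~\ref{thm:master} holds in polynomial time with an additive $O(n^{-2})$ in~\eqref{eq:master}. The map $\snap_\eta$ is given by a convex quadratic program and is computed exactly. Bits of random thresholds are drawn as needed.

\section{Proofs: Submodular Losses}\label{app:sub}

\subsection{Proof of Lemma~\ref{lem:cheap}}

\begin{proof}
Let $M=\lceil4\log_2n\rceil$, $q=\lceil160\ln n\rceil$ and $\Lambda=4Mq$.

\medskip\noindent\textbf{Step 1: Terminals.}
Let $W=[n]\cup\{\top,\bot\}$. Set $h(S\cup\{\top\})=f(S)$ for $S\subseteq[n]$, set $h(\emptyset)=h(W)=0$, and set $h=\infty$ elsewhere. Then $h$ is submodular. View $\mu$ as the law of $S\cup\{\top\}$, which extends $x$ and $d$ to $W$. By McShane's extension theorem and truncation, $e$ extends to $W$ with the same two bounds. Let $N=12nm$ and $g=h_N$. We will show that
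\begin{equation}\label{eq:3m}
\hat g(x+e)\le3m .
\end{equation}

\medskip\noindent\textbf{Step 2: Sampling.}
For $0\le k<M$, draw a batch of $2^kq$ independent sets from $\mu$. Give each sample $A$ in batch $k$ the weight $\nu_A=1/(M2^kq)$. The weights sum to $1$. The vector $X=\sum_A\nu_A\one_A$ has mean $x$, and $\E\sum_A\nu_Ag(A)\le m$.

Let $\mathcal E$ be the event that, for all $k<M$, each pair with $2^{-k-1}<d_{ij}\le2^{-k}$ is separated by at least $q/4$ sets of batch $k$. By the Chernoff bound, $\mathcal E$ fails with probability at most $n^2\exp(-q/16)\le n^{-8}$.

\medskip\noindent\textbf{Step 3: Gaussian comparison.}
Fix samples in $\mathcal E$. Let $\gamma,\gamma_A\in\R$ and $\gamma'\in\R^W$ be independent standard Gaussians, and put
\[
Y=q^{-1/2}\sum_A\nu_A\gamma_A\one_A+n^{-4}\gamma' .
\]
If $d_{ij}>2^{-M}$, then $\E(Y_i-Y_j)^2\ge d_{ij}^2/(4M^2q^2)\ge4(e_i-e_j)^2$. If $d_{ij}\le2^{-M}\le n^{-4}$, the term $\gamma'$ gives the same conclusion. By Lemma~\ref{lem:gauss}, $\E\hat g(X+2\gamma e)\le\E\hat g(X+Y)$.

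The function $\psi(s)=\hat g(X+se)+\hat g(X-se)$ is even and convex, and $2\E|\gamma|\ge1$. Since $\hat g\ge0$,
\[
\hat g(X+e)\le\psi(1)\le\E\psi(2|\gamma|)\le2\E\hat g(X+Y).
\]
In $X+Y$, the coefficient of $\one_A$ is $\nu_A(1+\gamma_A/\sqrt q)$. Its negative part has mean at most $\nu_A\exp(-q/2)$. Sublinearity and $\hat g(y)\le N\|y\|_1$ therefore give
\[
\E\hat g(X+Y)\le\sum_A\nu_Ag(A)+N|W|\bigl(2\exp(-q/2)+n^{-4}\bigr).
\]
Outside $\mathcal E$ we have $\hat g(X+e)\le2N|W|$. Averaging over the samples and applying Jensen's inequality gives $\hat g(x+e)\le2m+O(m/n^2)$, which proves~\eqref{eq:3m}.

\medskip\noindent\textbf{Step 4: Returning to $f$.}
Write $x+e$ as a constant vector plus a nonnegative combination of the indicators of its level sets. Replace each level set $A$ by a set $A'$ attaining the minimum in $h_N(A)$, and call the result $y''$. By sublinearity and~\eqref{eq:3m},
\[
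\hat h(y'')+N\|y''-(x+e)\|_1\le3m .
\]
Let $y'=(1-\delta)x+\delta y''$. Then $\|y'-(x+\delta e)\|_\infty\le\delta/(4n)$. Since $\hat h(x)\le m$, convexity gives $\hat h(y')\le(1+2\delta)m$. Finally, $y'_\bot\le\delta$ and $y'_\top\ge1-\delta$. The integral in the lemma is therefore part of the integral defining $\hat h(y')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:regret}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=\eps/10$ and $\kappa=\delta/(8K\Lambda)$. Run Algorithm~\ref{alg} from $\omega_{S_0}$ with the polyhedral convex costs
\[
F_t(\omega)=\min\{\E_\mu f_t:\ \omega_\mu=\omega\},
\]
where $\min\emptyset=\infty$. They satisfy $F_t(\omega_S)=f_t(S)$. Let $\bar y_t\in\R^n$ be the vector of row sums of $y_t$, and let $z_t=\snap_{\delta/n}(\bar y_t)$. Draw one threshold $\theta$ uniformly from $[2\delta,1-2\delta]$, and play $S_t=\{z_t>\theta\}$.

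By Theorem~\ref{thm:master}, $\bar y_t$ is within $\delta/(2n)$ in sup norm of $x+\delta e$. Here $\omega_t=(x,d)$, and $e\in\R^n$ satisfies $\|e\|_\infty\le\frac12$ and $|e_i-e_j|\le d_{ij}/\Lambda$.

\medskip\noindent\textbf{Movement.}
By Lemma~\ref{lem:snap}, $\|z_0-\one_{S_0}\|_\infty<2\delta$, so the rule reproduces $S_0$. The same lemma gives
\[
\E|S_t\triangle S_{t-1}|\le\frac{\|z_t-z_{t-1}\|_1}{1-4\delta}\le\frac{\|y_t-y_{t-1}\|_1}{1-4\delta}.
\]

\medskip\noindent\textbf{Loss.}
Let $m>F_t(\omega_t)$, and take $y'$ from Lemma~\ref{lem:cheap} for a distribution attaining $F_t(\omega_t)$. Then $\|\bar y_t-y'\|_\infty\le\delta/n$.

Consider a set $S$ for which the interval $\{\theta\in\R:\{z_t>\theta\}=S\}$ is nonempty. By Lemma~\ref{lem:snap}, the corresponding interval for $y'$ is at least as long, and its finite endpoints differ by at most $\delta$. A translation by at most $\delta$ thus maps the first interval into the second. This translation also maps $[2\delta,1-2\delta]$ into $[\delta,1-\delta]$. Summing over $S$,
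\[
(1-4\delta)\,\E f_t(S_t)\le\int_\delta^{1-\delta}f_t(\{y'>\theta\})\,d\theta\le(1+2\delta)m .
\]
Let $m\downarrow F_t(\omega_t)$. Since $(1+2\delta)/(1-4\delta)\le1+\eps$, the expected cost is at most $1+\eps$ times the left side of~\eqref{eq:master}. Taking $\omega_t^\star=\omega_{S_t^\star}$ proves~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Run the algorithm above on the losses $f_t/2$, and play its set $S_{t-1}$ in round $t$. We have $f_t(S_{t-1})\le f_t(S_t)+|S_t\triangle S_{t-1}|$. So the learner's cost is at most twice the cost of the simulated algorithm, and its expected regret is at most $\eps L+C\eps^{-1}P\log^6n$. Choose $\eps=\min\{1,\sqrt{P/L}\,\log^3n\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cut} and Corollary~\ref{cor:exact}}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} with $\Lambda$ replaced by $1$ and with
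\[
F_t(x,d)=\sum_{i\ne j}c_{ij}\vec d_{ij}+\sum_i\bigl(p_ix_i+q_i(1-x_i)\bigr),\qquad
\vec d_{ij}=\tfrac12(d_{ij}+x_i-x_j)\ge0 .
\]
An infinite coefficient constrains the corresponding factor to vanish. Again $F_t(\omega_S)=f_t(S)$. In place of Lemma~\ref{lem:cheap}, take $y'=x+\delta e$. Then
\[
y'_i-y'_j\le(1+\delta)\vec d_{ij}-(1-\delta)\vec d_{ji}\le(1+\delta)\vec d_{ij}.
\]
Within $[\delta,1-\delta]$, the thresholds below $y'_i$ have measure at most $x_i$, and those above it have measure at most $1-x_i$. Hence $\int_\delta^{1-\delta}f_t(\{y'>\theta\})\,d\theta\le(1+\delta)F_t(x,d)$. The rest of the proof is unchanged, and Appendix~\ref{app:comp} gives the running time.

For the corollary, the minimizers of $g_t$ are closed under union and intersection. Let $S_{\min}$ and $S_{\max}$ be the smallest and largest ones. For $i\in S_{\max}$, let $S(i)$ be the smallest minimizer containing $i$. All these sets can be computed in polynomial time by submodular minimization~\cite{GLS}. A set $S$ is a minimizer exactly when $S_{\min}\subseteq S\subseteq S_{\max}$ and $S(i)\subseteq S$ for every $i\in S$. These conditions form a cut loss with coefficients in $\{0,\infty\}$, to which Theorem~\ref{thm:cut} applies.
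\end{proof}

\section{Proofs: Lower Bounds and Graph Problems}

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
On every $N$-point metric, metrical task systems have randomized ratio $\Omega(\log N)$~\cite{BCR} and deterministic ratio $2N-1$~\cite{BLS}. Taking the whole cube gives (b). For (a), a maximal chain of subsets has $n+1$ points, and every nonnegative function that is infinite off the chain is submodular.

For (c), use the coin-flip losses of Section~3.1 for $\lfloor P\rfloor$ blocks of $m=\max\{1,\lfloor L/P\rfloor\}$ rounds. In each block the comparator makes the better choice for element $1$. Then $P_T\le P$ and $L_T\le P\lfloor m/2\rfloor\le L$. The learner's expected loss per block is $m/2$, and the comparator's is $m/2-\Omega(\sqrt m)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:graphs}}\label{app:graphs}

For a sequence of labelings $\chi_t$ of the nodes, define
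\[
\mathrm{cost}(\chi)=\sum_t\Bigl(\sum_{i<j}c^t_{ij}\one\{\chi_t(i)\ne\chi_t(j)\}+\bigl|\{i:\chi_t(i)\ne\chi_{t-1}(i)\}\bigr|\Bigr).
\]

\begin{lemma}[Online clustering]\label{lem:cluster}
Fix $\eps\in(0,1]$. Given $k$ and a labeling $\chi_0^\star$ with classes of size at most $k$, a randomized polynomial-time algorithm maintains labelings $\chi_t$ with classes of size at most $(1+\eps)k$. The labeling $\chi_0$ refines $\chi_0^\star$. For every sequence $\chi^\star$ that starts at $\chi_0^\star$ and has classes of size at most $k$,
\[
\E\,\mathrm{cost}(\chi)\le O(\log^5n)\,\mathrm{cost}(\chi^\star)+1 .
\]
\end{lemma}

\begin{proof}
Let $D=10\eps^{-1}\ln n\le n^2$ and $\kappa=1/K$. Let $F_t=\sum_{i<j}c^t_{ij}d_{ij}$ on the spreading polytope
\[
x=\one,\qquad d_{ij}\le D,\qquad\sum_i(1-d_{ia}/D)\le k\quad\text{for all }a,
\]
and $F_t=\infty$ elsewhere. The labeling $\chi_t^\star$ corresponds to the feasible metric $D\one\{\chi_t^\star(i)\ne\chi_t^\star(j)\}$. Relabeling one node changes this state by at most $D$ in $\|\cdot\|_\diamond$. Run Algorithm~\ref{alg} from the state of $\chi_0^\star$.

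Apply $\snap_{n^{-3}}$ to each column of $y_t$, subtract $2n^{-2}$ from every entry, and take positive parts. Call the result $p_t$. Lemma~\ref{lem:snap}, with $y'=Q+\kappa e$, gives
\[
\|p_t-p_{t-1}\|_1\le\|y_t-y_{t-1}\|_1,\qquad\|p_t(i,\cdot)-p_t(j,\cdot)\|_1\le12d_{ij}.
\]
The entries of $p_t$ are at most $2$, and each row sum is at least $1-\kappa-3/n\ge\frac12$. If $p_t(i,a)>0$, then $2Q(i,a)>n^{-2}$, so $d_{ia}\le5\ln n=\eps D/2$.

We round by correlated sampling~\cite{KT}. Draw one i.i.d.\ sequence of uniform pairs $(a,\theta)\in[n]\times[0,2]$. Let $\chi_t(i)$ be the value of $a$ in the first pair with $\theta<p_t(i,a)$. Two rows $p,p'$ receive different labels with probability at most
\[
\frac{\|p-p'\|_1}{\sum_a\max\{p(a),p'(a)\}}\le2\|p-p'\|_1 .
\]
The expected cost is therefore at most $24$ times the left side of~\eqref{eq:master}, which gives the bound. By the spreading constraint at $a$, the class with label $a$ has size at most $k/(1-\eps/2)\le(1+\eps)k$. Initially, every node receives a label from its own class of $\chi_0^\star$.
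\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graphs}]
\textbf{Balanced partitioning.}
Assume $\eps\le1$ and apply Lemma~\ref{lem:cluster} with $\eps/2$. Assign labels to servers consistently with the initial placement, and keep each node on the server of its label. After each relabeling step, while some server has load above $(2+\eps)k$, move one of its nonempty classes to a server of load at most $k$. Such a server exists by averaging.

Consider the potential $\sum_{\text{servers}}(\text{load}-(2+\eps/2)k)_+$. It starts at zero and rises by at most $1$ for each relabeled node. Moving a class of size $s\le(1+\eps/2)k$ leaves the receiving server's term at zero. It lowers the sender's term by at least $\min\{s,\eps k/2\}\ge\eps s/3$. The total cost is thus at most $(1+3/\eps)\,\mathrm{cost}(\chi)$.

\medskip\noindent\textbf{Linear arrangement.}
For $0\le s<\lceil\log_2n\rceil$, run Lemma~\ref{lem:cluster} with $k=2^s$ and $\eps=1$, starting from singletons, to obtain labelings $\chi^s_t$. Order the nodes lexicographically by their labels, from the largest $s$ down, and break ties by index. Nodes that agree at all scales above $s$ occupy an interval of at most $2^{s+2}$ positions. Hence
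\[
|\pi_t(i)-\pi_t(j)|\le1+\sum_s2^{s+2}\one\{\chi_t^s(i)\ne\chi_t^s(j)\}.
\]
If a pair changes order, consider the largest scale $s$ at which one of its nodes is relabeled. The two nodes must agree above $s$. So each relabeling at scale $s$ accounts for at most $2^{s+2}$ inversions.

Cut the optimal permutations $\pi^\star_t$ into intervals of length $2^s$, using one uniformly random offset for all $t$. A pair is separated with probability at most $2^{-s}|\pi_t^\star(i)-\pi_t^\star(j)|$. An adjacent transposition relabels two nodes with probability $2^{-s}$, and none otherwise. By Lemma~\ref{lem:cluster}, $2^s\,\E\,\mathrm{cost}(\chi^s)$ is at most $O(\log^5n)$ times the optimum, plus a constant depending only on $n$. The optimum also pays at least $\sum_t\sum_{i<j}c^t_{ij}$. Summing over $s$ completes the proof.
\end{proof}

\section{Extended Related Work}

\paragraph{Chasing and task systems.}
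Convex chasing has ratio linear in the dimension~\cite{AGTG,Sel,Chr}. Sellke's theorem in $\ell_1$, followed by threshold rounding, is the best earlier bound we know for the problem of Theorem~\ref{thm:main}. Smaller ratios are known for matroid bases with linear costs~\cite{GTW} and for packing and covering constraints with slack~\cite{BBLS}. The latter framework also supports approximate submodular maximization with low recourse~\cite{FKLS}. Corollary~\ref{cor:exact} concerns minimization and allows no slack.

\paragraph{Online submodular learning.}
Hazan and Kale~\cite{HK} bound static regret for losses of bounded range. Sakaue and Yoshida~\cite{SY} prove small-loss bounds in the random-order model. For linear losses over structured sets, Koolen, Warmuth and Kivinen~\cite{KWK} remove the range factor from small-loss bounds. Corollary~\ref{cor:regret} does this for adversarial submodular losses, up to logarithms. The link between learning and task systems goes back to Blum and Burch~\cite{BB}.

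\paragraph{Online partitioning and arrangement.}
Avin et al.~\cite{ABLPS} obtain ratio $O(k\log k)$ with augmentation $2+\eps$, and an $\Omega(k)$ deterministic lower bound. Polylogarithmic ratios were known when the demands admit a partition of zero cost~\cite{HNRS} or lie on a ring~\cite{RSZ}. For dynamic linear arrangement and the related itinerant list update problem, Olver et al.~\cite{OPSSS} give an offline $O(\log^2n)$ approximation and leave a polylogarithmic online ratio open.

\paragraph{Techniques.}
Regularization and mirror descent are established tools in competitive analysis~\cite{BCN,BCLL}. Using a large entropy term to convexify a state-dependent quadratic is an idea from Sherman's area convexity~\cite{Sher}. Our kernels play the role of the Lipschitz partitions of unity of Lee and Naor~\cite{LN}, and the constraints in Lemma~\ref{lem:cluster} are a form of the spreading constraints of~\cite{ENRS}. The new ingredients are Lemma~\ref{lem:cheap} and the jointly convex regularizer~\eqref{eq:G}, whose dual coordinate follows a changing metric at all scales.

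\end{document}
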